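# When Can the Bandwidth for the Treatment Effect CDF Be Learned? Adaptive Rates and Honest Confidence Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

Levy and van der Laan estimate the distribution function of the stratum-specific treatment effect, or blip, by kernel smoothing. They ask for a data-driven bandwidth that gives optimal error and confidence bounds for the unsmoothed CDF. We answer both questions, at the level of exponents of $n$, for a known treatment mechanism and a covariate density bounded above and below on the $d$-dimensional cube. The CDF has unknown Hölder smoothness $\beta\ge1$ near the point of interest. The blip has unknown smoothness $s\le 3d/2$, measured by $L^2$ approximation with piecewise polynomials on dyadic cubes.

We characterize every family of rates that a single estimator can attain. If either $s$ or $\beta$ is known, adaptation costs nothing in the exponent. If both are unknown, it can cost a power of $n$. In particular, the kernel rate $n^{-\beta/(2\beta+1)}$ is attainable simultaneously over a set of classes if and only if $\inf s\ge d(\inf\beta+2)/(4\inf\beta-2)$. We also find the optimal length exponent of honest confidence intervals on each smoother class. The optimal procedures test the second order remainder of a bias-corrected kernel estimator and use only bandwidths that pass.

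## 1 Background and Motivation

The CDF of the blip at $t$ is the share of the population whose expected benefit from treatment, given covariates, is at most $t$. It is not pathwise differentiable, so Levy and van der Laan (2018) target a version smoothed at bandwidth $\delta$. They find a smoothing bias of order $\delta^\beta$, a variance of order $1/(n\delta)$, and a second order remainder whose bound grows as $\delta$ shrinks. They try a heuristic bandwidth selector, based on van der Laan, Bibaut and Luedtke (2018), and close by asking for an optimal one.

In density estimation one balances an unknown bias against a known variance, and the method of Lepski (1990) loses only a logarithm. Here two unknown biases pull in opposite directions. Suppose the estimate changes when the bandwidth is reduced. The CDF may have a sharp feature, in which case the small bandwidth is right. Or the blip may vary on a scale too fine to fit, and this variation may erase the feature, in which case the large bandwidth is right. We determine when the data can tell these explanations apart, and show that this decides what adaptation is possible.

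For example, take three covariates and the classes of Section 3. The minimax exponents at $(s,\beta)=(2,2)$ and $(1,8)$ are the usual kernel exponents, $2/5$ and $8/17$. Over the union of these two classes the minimax exponent is $4/13$. So no procedure achieves even the slower of the two rates on both.

Other work on this parameter does not address adaptation to both kinds of smoothness. Chernozhukov, Fernández-Val and Luo (2018) treat quantiles of the effect in parametric and semiparametric models. Chen and Gao (2025) obtain minimax rates for contour integrals of a sufficiently smooth regression function with regular level sets. Munch and Gerds (2026) give a Grenander-type estimator with an $n^{-1/3}$ limit law under a high-level condition that controls the remainder. We know of no earlier characterization of adaptive rates or honest interval lengths for the blip CDF.

For smooth nonlinear functionals, adaptation is known to cost only logarithms under suitable conditions (Mukherjee, Tchetgen Tchetgen and Robins, 2015; Liu et al., 2021). For linear functionals, Cai and Low (2004, 2005) showed that adaptation is governed by a between-class modulus and gave examples with a polynomial cost. Our pairwise criterion follows their point of view.

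We also borrow several tools. Taylor corrections from independent folds appear in Nemirovski (2000) and Koltchinskii and Li (2023), and are related to Robins et al. (2008) and Newey and Robins (2018). Estimating a squared error in order to size a confidence set is the method of Robins and van der Vaart (2006). Liu, Mukherjee and Robins (2020) use U-statistics to test a second order bias. Our lower bounds use Ingster's random signs (Ingster and Suslina, 2003) and moment matching (Lepski, Nemirovski and Spokoiny, 1999).

## 2 Data

We observe $n$ independent copies of $O=(W,A,Y)\sim P$, with covariates $W\in[0,1)^d$, treatment $A\in\{0,1\}$ and outcome $Y\in[0,1]$. The treatment mechanism $g(a\mid W)$ is known and bounded away from zero, as in a randomized trial. Section 9 allows it to be estimated. The density $p$ of $W$ is unknown and satisfies $1/L\le p\le L$. It need not be smooth.

## 3 Parameter of Interest and Identification

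Let $\bar Q(a,w)=E[Y\mid A=a,W=w]$. Under randomization, the blip $b=\bar Q(1,\cdot)-\bar Q(0,\cdot)$ equals $E[Y_1-Y_0\mid W=\cdot\,]$. It is the regression function of the bounded variable
$$Z=(2A-1)Y/g(A\mid W).$$
Our parameter is $F(t)=P(b(W)\le t)$.

Fix $t$ and $\tau\in(0,1/2]$ with $|t|+\tau<1$. Fix also an integer $\ell\ge3d/2$, a number $\beta_*\ge1$, and $L\ge\max(1/\tau,2^{3d/2})$. For $K$ a power of $2^d$, let $\mathcal S_K$ consist of the functions that are polynomials of degree at most $\ell$ on each dyadic cube of volume $1/K$. Norms $\|\cdot\|$, distances, and integrals with no stated measure refer to Lebesgue measure and its $L^2$ space.

For $\theta=(s,\beta)\in\Theta_*=(0,3d/2]\times[1,\beta_*]$, let $\mathcal M(\theta)$ be the set of distributions as in Section 2 satisfying:

- **(A$_s$)** $\operatorname{dist}(b,\mathcal S_K)\le LK^{-s/d}$ for every $K$.
- **(H$_\beta$)** On $[t-\tau,t+\tau]$, the derivatives of $F$ up to order $j=\lceil\beta\rceil-1$ exist and are bounded by $L$, and $|F^{(j)}(x)-F^{(j)}(y)|\le L|x-y|^{\beta-j}$.

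Condition (A$_s$) is an $L^2$ sieve approximation condition. With suitable $L$ it holds on Hölder and Sobolev balls of order $s$. It also permits jumps across dyadic faces, and our lower bounds use such jumps. No smoothness of $\bar Q(0,\cdot)$ is assumed. The classes shrink as $s$ or $\beta$ increases.

Fix a $C^\infty$ kernel $k$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta_*\rceil$. The smoothed parameter is
$$\Psi_\delta=\int\frac1\delta k\Big(\frac{x-t}\delta\Big)F(x)\,dx=E\,H(b(W)),\qquad H(y)=\int_{(y-t)/\delta}^\infty k .$$
Taylor's theorem gives, under (H$_\beta$) and for $\delta\le\tau$,
$$|\Psi_\delta-F(t)|\le C\delta^\beta. \tag{1}$$

## 4 Attainable Rates and Confidence Bounds

Three exponents describe the answer:
$$\rho_0(\beta)=\frac{\beta}{2\beta+1},\qquad
\rho(s,\beta)=\min\Big\{\rho_0(\beta),\ \frac{2s\beta}{4s+d(\beta+2)}\Big\},$$
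$$\bar\rho(s,\beta)=\min\Big\{\rho_0(\beta),\ \frac{4s\beta}{(4\beta+6)s+d(\beta+2)}\Big\}.$$
The first is the kernel exponent. The second measures how small the remainder can be made, and the third measures how small a remainder can be verified.

All three are nondecreasing in their arguments, and $\bar\rho$ is the harmonic mean of $\rho$ and $\rho_0$. They coincide when
$$s\ge s^*(\beta):=\frac{d(\beta+2)}{4\beta-2},$$
and otherwise $\rho<\bar\rho<\rho_0$. Since $s^*(\beta)\le 3d/2$, our range of $s$ contains this threshold for every $\beta\ge1$.

Let $\Theta\subset\Theta_*$. Call $r:\Theta\to[0,\infty)$ *attainable* if for each $\kappa>0$ there are estimators $\hat F_n$ with
$$\sup_{\theta\in\Theta}\ \sup_{P\in\mathcal M(\theta)}P\big(|\hat F_n-F(t)|>n^{-r(\theta)+\kappa}\big)\to0 .$$
We write $\theta\wedge\theta'$ for the coordinatewise minimum.

**Theorem 4.1.** *A function $r$ on $\Theta\subset\Theta_*$ is attainable if and only if, for all $\theta,\theta'\in\Theta$,*
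$$r(\theta)\le\rho(\theta)\qquad\text{and}\qquad \min\{r(\theta),r(\theta')\}\le\bar\rho(\theta\wedge\theta'). \tag{2}$$

**Corollary 4.2.**

1. *The minimax exponent on $\mathcal M(\theta)$ is $\rho(\theta)$. The function $\rho$ is attainable on every subset of $\Theta_*$ that is totally ordered coordinatewise, in particular when $s$ or $\beta$ is known.*
2. *The kernel exponent $\rho_0$ is attainable on a nonempty $\Theta\subset\Theta_*$ if and only if $\inf_\Theta s\ge s^*(\inf_\Theta\beta)$.*
3. *An interior point $(s,\beta)$ of $\Theta_*$ has a neighborhood on which $\rho$ is attainable if and only if $s\ne s^*(\beta)$.*

*Proof.* On a totally ordered set the first condition in (2) implies the second, which gives part 1. For $r=\rho_0$, condition (2) says that $s\wedge s'\ge s^*(\beta\wedge\beta')$ for all pairs. Part 2 follows because $s^*$ is continuous and strictly decreasing. For part 3, use part 2 when $s>s^*(\beta)$, and use $\rho<\bar\rho$ and continuity when $s<s^*(\beta)$. On the curve $s=s^*(\beta)$ we have $\rho=\rho_0$, and any two distinct points of the curve violate part 2. QED

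The example in Section 1 follows from $s^*(2)=2$, $s^*(8)=1$ and $\bar\rho(1,2)=4/13$ when $d=3$.

**Theorem 4.3.** *Fix $\theta_0=(s_0,\beta_0)\in\Theta_*$. For $\theta=(s,\beta)\ge\theta_0$ in $\Theta_*$, put*
$$r_0(\theta)=\min\{\rho(s,\beta_0),\ \bar\rho(s_0,\beta_0)\},$$
*and let $\kappa>0$.*

1. *There are intervals $I_n$ whose coverage of $F(t)$ tends to one uniformly on $\mathcal M(\theta_0)$ and for which*
$$\sup_{\theta\ge\theta_0}\ \sup_{P\in\mathcal M(\theta)}P\big(|I_n|>n^{-r_0(\theta)+\kappa}\big)\to0.$$
2. *If intervals $I_n$ satisfy $\liminf_n\inf_{\mathcal M(\theta_0)}P(F(t)\in I_n)\ge1-\alpha$ with $\alpha<1/2$, then for every $\theta\ge\theta_0$,*
$$\liminf_n\ \sup_{P\in\mathcal M(\theta)}P\big(|I_n|\ge n^{-r_0(\theta)-\kappa}\big)\ge1-2\alpha.$$

As in Low (1997), the length exponent of an honest interval gains nothing from extra smoothness of $F$. It does gain from extra smoothness of $b$. If $s_0<s^*(\beta_0)$, it equals the minimax exponent on $\mathcal M(s,\beta_0)$ exactly when $s$ is at most the harmonic mean of $s_0$ and $s^*(\beta_0)$.

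Sections 5–7 prove the upper bounds and Section 8 proves the lower bounds.

## 5 The Estimator

Fix $\eta\in(0,1/10)$. A *tuning pair* $(\lambda,\gamma)$ consists of a working smoothness $\gamma\in[1,\beta_*]$ and a target exponent $0<\lambda\le\rho_0(\gamma)$. Its target error and bandwidth are $\varepsilon=n^{-\lambda}$ and $\delta=n^{-\lambda/\gamma}$, so that
$$(n\delta)^{-1/2}\le\varepsilon\le\delta. \tag{3}$$
Let $K_1$ and $K_2$ be the largest powers of $2^d$ with
$$K_1\le n^{1-2\eta}\delta^2,\qquad K_2\le n^2\delta^3\varepsilon^2 .$$
By (3), $1\le K_1\le K_2$. We call the corresponding dyadic cubes *coarse* and *fine*. Also by (3),
$$(\delta+x)/K_1\le Cn^{2\eta}\varepsilon(\varepsilon+x)\qquad(x\ge0). \tag{4}$$

In Sections 5 and 6 we assume only $P\in\mathcal M(s,1)$ and take $n$ large. Constants do not depend on $n$, $s$ or $P$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$, uniformly in $s$ and $P$.

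Set $m=\lceil n^\eta\delta^{-2}\rceil$ and $q=\lceil6/\eta\rceil$. Split the sample into training folds $0,\dots,q+1$ and one validation fold, each of size $n'=\lfloor n/(q+3)\rfloor$.

On each coarse cube, fit a polynomial of degree at most $\ell$ to $Z$ by least squares, using the first $m$ observations of fold $l$ in that cube. Use a basis $\varphi$ that is orthonormal for the uniform distribution on the cube. Return zero if there are fewer than $m$ observations or if the empirical Gram matrix has an eigenvalue below $1/n$. This defines $f_l\in\mathcal S_{K_1}$, with $|f_l|\le Cn$.

For $i=0,1$ define
$$\hat H_i=\sum_{j=0}^q\frac{H^{(i+j)}(f_0)}{j!}\prod_{l=1}^j(f_l-f_0).$$
With $P_{n'}$ denoting the validation average, our estimator is
$$\hat\Psi=P_{n'}\big[\hat H_0(W)+\hat H_1(W)\{Z-f_{q+1}(W)\}\big].$$
This is a one-step estimator of $\Psi_\delta$ in which Taylor sums remove the bias caused by noise in the fits.

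The expected count in each fold and coarse cube is at least $cn^\eta m$. By Chernoff's bound, the probability that some count is below $m$ is negligible. For the analysis we therefore extend each training fold to an infinite sample, which changes the procedure only with negligible probability. The fits are then independent across folds and across coarse cubes. All our statistics are bounded by fixed powers of $n$, so events of negligible probability contribute negligibly to their moments.

Let $\bar b=Ef_l\in\mathcal S_{K_1}$ and $u=b-\bar b$.

**Lemma 5.1.** *We have $\|\bar b\|_\infty\le C$ and $\|u\|\le CK_1^{-s/d}$. The event*
$$\mathcal E=\{\max_l\|f_l-\bar b\|_\infty\le n^{-\eta/3}\delta\}$$
*fails with negligible probability.*

*Proof.* On a coarse cube $B$, the basis is bounded and the population Gram matrix is at least $L^{-2}I$. By Hoeffding's inequality, the empirical Gram matrix $\hat\Gamma$ and the empirical mean of $\varphi Z$ are within $m^{-1/2}\log n$ of their expectations, except with negligible probability. On that event $f_l$ is uniformly within $Cm^{-1/2}\log n$ of the population least squares fit, which is bounded. Its mean $\bar b$ is therefore equally close. Since $m^{-1/2}\le n^{-\eta/2}\delta$, a union bound gives the first and last claims.

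Let $f$ be the Lebesgue projection of $b$ onto $\mathcal S_{K_1}$. Given covariates with $\hat\Gamma\succeq \frac12L^{-2}I$, the conditional mean of $f_l-f$ on $B$ is
$$\varphi^\top\hat\Gamma^{-1}m^{-1}\sum_i\varphi(W_i)(b-f)(W_i).$$
Hence $\sup_B|\bar b-f|\le C|B|^{-1}\int_B|b-f|$, up to a negligible term. Square, apply Cauchy–Schwarz, sum over cubes and use (A$_s$). QED

## 6 The Remainder Term

### 6.1 A weighted $L^2$ bound

Define
$$\omega(x)=(\delta+|x-t|)^{-2},\qquad R=E\big[u(W)^2\,\omega(\bar b(W))\big].$$
The number $R$ is nonrandom. It measures the unfitted variation of the blip, with most weight where the fit is near $t$.

**Lemma 6.1.** *For all real $x,y$,*
$$|H(y)-H(x)-H'(x)(y-x)|\le C(y-x)^2\omega(x), \tag{5}$$
$$\omega(x)\le2\omega(y)+2\delta^{-2}(y-x)^2\omega(x). \tag{6}$$
*Moreover, $E\omega(b)\le C/\delta$ and $E\omega(\bar b)\le C\delta^{-2}(\delta+R)$.*

*Proof.* We have $|H^{(j)}|\le C_j\delta^{-j}$, and $H$ is constant on each side of $[t-\delta,t+\delta]$. If $|x-t|\le2\delta$, Taylor's theorem gives (5). Otherwise the left side of (5) is bounded, and it vanishes unless $|y-x|\ge|x-t|-\delta\ge(\delta+|x-t|)/3$.

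Squaring $\delta+|y-t|\le\delta+|x-t|+|y-x|$ gives $\omega(x)/\omega(y)\le2+2(y-x)^2\omega(x)$, and hence (6).

By (H$_1$), $P(|b(W)-t|\le x)\le Cx$ for all $x>0$. Thus $E\omega(b)\le C\int_0^\infty x(\delta+x)^{-3}dx\le C/\delta$. The last claim follows from (6). QED

**Lemma 6.2.** $\{E(\hat\Psi-\Psi_\delta)^2\}^{1/2}\le C(R+n^{2\eta}\varepsilon)$.

*Proof.* Given $f_0$, the mean of $\hat H_i$ is the degree $q$ Taylor polynomial of $H^{(i)}$ about $f_0$, evaluated at $\bar b$. It differs from $H^{(i)}(\bar b)$ by at most $C\delta^{-i}(|f_0-\bar b|/\delta)^{q+1}$, which has expectation $O(1/n)$ by Lemma 5.1. Since $f_{q+1}$ is independent of $\hat H_1$,
$$E\hat\Psi=E[H(\bar b)+H'(\bar b)u]+O(1/n).$$
By (5), the bias is at most $C(R+1/n)$.

Let $\mathcal N=\{w:|\bar b(w)-t|\le2\delta\}$. Lemma 6.1 gives $P(W\in\mathcal N)\le C(\delta+R)$. On $\mathcal E$ we have $|\hat H_i|\le C\delta^{-i}$, and outside $\mathcal N$ we have $\hat H_0=H(\bar b)$ and $\hat H_1=0$. So on $\mathcal E$ the variance given the fits is at most
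$$Cn^{-1}\{1+\delta^{-2}P(W\in\mathcal N)\}\le C(\delta+R)/K_1.$$

The mean given the fits is a sum over coarse cubes of the independent variables $X_B=\int_B\{\hat H_0+\hat H_1(b-f_{q+1})\}p$. On $\mathcal E$, Cauchy–Schwarz gives
$$\sum_B\Big(X_B-\int_BH(\bar b)p\Big)^2\le\frac C{K_1}\int_{\mathcal N}(1+u^2/\delta^2)p\le \frac{C(\delta+R)}{K_1}.$$
Thus $\operatorname{Var}\hat\Psi\le C(\delta+R)/K_1$, and (4) finishes the proof. QED

### 6.2 Testing the remainder

Let $\Pi$ be the orthogonal projection onto $\mathcal S_{K_2}$. Its kernel $\Pi(x,y)$ vanishes unless $x$ and $y$ share a fine cube, and $\int\Pi(x,y)^2dy\le CK_2$. Let $\Omega$ equal, on each fine cube, the Lebesgue average of $\omega(f_0)$ over that cube. On the validation fold compute
$$\hat R=\frac1{n'(n'-1)}\sum_{i\ne j}\Omega(W_i)\,\Pi(W_i,W_j)\{Z_i-f_1(W_i)\}\{Z_j-f_2(W_j)\}.$$
Because $f_1$ and $f_2$ are independent,
$$T:=E[\hat R\mid f_0]=\int\Omega\,\{\Pi(pu)\}^2\ge0 .$$
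We need to bound $R$ only up to a constant, so no estimate of $p$ is required.

**Lemma 6.3.** *Whenever $\|f_0-\bar b\|_\infty\le\delta$,*
$$T\le C\delta^{-2}K_1^{-2s/d},\qquad R\le C\big(T+\delta^{-2}K_2^{-2s/d}\big),$$
$$\operatorname{Var}(\hat R\mid f_0)\le Cn^{2\eta}\varepsilon(\varepsilon+T+R).$$

*Proof.* The first bound follows from $\Omega\le\delta^{-2}$ and Lemma 5.1.

For the second, note that $\omega(f_0)/\omega(\bar b)\in[1/4,4]$. Write $u=v+e$, with $v=\Pi b-\bar b\in\mathcal S_{K_2}$ and $e=b-\Pi b$. On a fine cube $B$,
$$\int_Bv^2\le L\int_Bpv^2=L\int_B\{\Pi(pu)-pe\}v,$$
so $\int_Bv^2\le C\int_B[\{\Pi(pu)\}^2+e^2]$. Since $v$ is a polynomial on $B$, we have $\sup_Bv^2\le C|B|^{-1}\int_Bv^2$, and therefore $\int_B\omega(f_0)v^2\le C\int_B\Omega v^2$. Summing,
$$R\le C\int\omega(f_0)(v^2+e^2)\le C(T+\delta^{-2}\|e\|^2).$$
Now apply (A$_s$).

For the variance, Lemma 6.1 and $\Omega\le\delta^{-2}$ give
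$$\int\Omega\le C\delta^{-2}(\delta+R),\qquad\int\Omega^2\le C\delta^{-4}(\delta+R). \tag{7}$$
We may restrict to $\|f_l-\bar b\|_\infty\le\delta$ for $l=1,2$. Write $\Pi\{p(b-f_l)\}=\Pi(pu)+e_l$. On every fine cube, $\int_Be_l^2\le L^2\delta^2|B|$.

Given the fits, $\hat R$ is a U-statistic. The conditional mean of its kernel given either argument has second moment at most
$$C\max_{l=1,2}\int\Omega^2\{\Pi(pu)+e_l\}^2\le C\Big(\delta^{-2}T+\delta^2\int\Omega^2\Big).$$
The kernel itself has second moment at most $CK_2\int\Omega^2$. By Hoeffding's variance formula and (7), the variance given the fits is at most
$$C\,\frac{T+\delta+R}{n\delta^2}+C\,\frac{K_2(\delta+R)}{n^2\delta^4}\le C\,\frac{T+\delta+R}{K_1}+C\varepsilon(\varepsilon+R).$$

The mean given the fits is $\int\Omega\{\Pi(pu)+e_1\}\{\Pi(pu)+e_2\}$. Its contributions from different coarse cubes are independent given $f_0$. For a coarse cube $B$, put $T_B=\int_B\Omega\{\Pi(pu)\}^2$ and $a_B=\delta^2\int_B\Omega\le1/K_1$. The contribution of $B$ differs from $T_B$ by at most $C(\sqrt{T_Ba_B}+a_B)$. By (7), the squares of these differences sum to at most $C(T+\delta+R)/K_1$. Apply (4). QED

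We say that the tuning pair *passes* if $\hat R\le n^{7\eta}\varepsilon$.

**Theorem 6.4.** *Fix a tuning pair $(\lambda,\gamma)$. The following limits are uniform over the indicated $s\le 3d/2$ and over $P\in\mathcal M(s,1)$.*

1. *If $\lambda\le\bar\rho(s,\gamma)$, then $P(\text{the pair passes and }|\hat\Psi-\Psi_\delta|>n^{8\eta}\varepsilon)\to0$.*
2. *If $\lambda\le\rho(s,\gamma)$, then $P(\text{the pair passes})\to1$.*

*Proof.* The condition $\lambda\le\bar\rho(s,\gamma)$ implies
$$\lambda(1+2/\gamma)\le(2s/d)(2-3\lambda/\gamma-2\lambda),$$
and hence $\delta^{-2}K_2^{-2s/d}\le C\varepsilon$. Outside a negligible event, Lemma 6.3 then gives
$$R\le C_0(T+\varepsilon),\qquad \operatorname{Var}(\hat R\mid f_0)\le Cn^{2\eta}\varepsilon(\varepsilon+T).$$
If $R\le3C_0n^{7\eta}\varepsilon$, part 1 follows from Lemma 6.2 and Markov's inequality. Otherwise $T\ge2n^{7\eta}\varepsilon$, and Chebyshev's inequality bounds the conditional probability of passing by $Cn^{2\eta}\varepsilon/T\le Cn^{-5\eta}$.

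The stronger condition $\lambda\le\rho(s,\gamma)$ also implies $\delta^{-2}(n\delta^2)^{-2s/d}\le\varepsilon$. Since $s\le3d/2$, Lemma 6.3 gives $T\le Cn^{6\eta}\varepsilon$ and conditional variance at most $Cn^{8\eta}\varepsilon^2$. Chebyshev's inequality proves part 2. QED

## 7 Choosing the Bandwidth

Attach to each tuning pair the interval
$$I(\lambda,\gamma)=[\hat\Psi-2n^{8\eta-\lambda},\ \hat\Psi+2n^{8\eta-\lambda}].$$
We use only finitely many pairs, not depending on $n$. By (1) and Theorem 6.4, the following statements hold for all of them with probability tending to one, uniformly over $(s,\beta)$ and $P\in\mathcal M(s,\beta)$:

- **(V)** If $\gamma\le\beta$, $\lambda\le\bar\rho(s,\gamma)$ and the pair passes, then $F(t)\in I(\lambda,\gamma)$.
- **(P)** If $\lambda\le\rho(s,\gamma)$, then the pair passes.

### 7.1 Confidence intervals

*Proof of Theorem 4.3, part 1.* Among $\lambda\in\{\eta,2\eta,\dots\}$ with $\lambda\le\bar\rho(\theta_0)$, take the largest for which $(\lambda,\beta_0)$ passes, and report $I(\lambda,\beta_0)$. If none passes, report $[0,1]$. Coverage follows from (V). By (P), the length on $\mathcal M(\theta)$ is at most $4n^{9\eta-r_0(\theta)}$. Take $9\eta<\kappa$. QED

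### 7.2 Point estimation

*Proof of sufficiency in Theorem 4.1.* Let $\beta^-$ be $\beta$ rounded down to the grid $1,1+\eta,1+2\eta,\dots$. Both $\rho/\beta$ and $\bar\rho/\beta$ decrease in $\beta$, so this rounding lowers $\rho$ and $\bar\rho$ by at most $\eta$. For $\lambda\in\{\eta,2\eta,\dots\}$ put
$$\Theta_\lambda=\{\theta\in\Theta:r(\theta)\ge\lambda+\eta\},\qquad\Gamma_\lambda=\{\beta^-:(s,\beta)\in\Theta_\lambda\}.$$
Only finitely many of these sets are nonempty. By (2) and monotonicity, every $(s,\beta)\in\Theta_\lambda$ satisfies
$$\lambda\le\rho(s,\beta^-),\qquad \lambda\le\bar\rho(s,\gamma)\quad\text{for all }\gamma\in\Gamma_\lambda. \tag{8}$$

For each $\lambda$, let $\hat\gamma$ be the smallest $\gamma\in\Gamma_\lambda$ for which $(\lambda,\gamma)$ passes. In words, we choose the smallest candidate bandwidth whose remainder passes the test. Put $I_\lambda=I(\lambda,\hat\gamma)$, or $I_\lambda=\emptyset$ if nothing passes. Intersect $[0,1],I_\eta,I_{2\eta},\dots$ in this order, and let $\hat F_n$ be the midpoint of the last nonempty intersection.

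Let $P\in\mathcal M(\theta)$ with $\theta=(s,\beta)\in\Theta$, and suppose (V) and (P) hold. For every grid value $\lambda\le r(\theta)-\eta$, (8) and (P) give $\hat\gamma\le\beta^-$. Then (8) and (V) give $F(t)\in I_\lambda$. So $\hat F_n$ lies in all these intervals, and
$$|\hat F_n-F(t)|\le4n^{10\eta-r(\theta)}.$$
If there is no such grid value, this bound is trivial. Take $10\eta<\kappa$. QED

## 8 Lower Bounds

**Theorem 8.1.** *Let $\theta_1=(s_1,\beta_1)$ and $\theta_2=(s_2,\beta_2)$ lie in $\Theta_*$. Put $\beta=\min(\beta_1,\beta_2)$, $s_-=\min(s_1,s_2)$ and $s_+=\max(s_1,s_2)$, and suppose*
$$\lambda>\min\{\rho(s_+,\beta),\ \bar\rho(s_-,\beta)\}.$$
*For large $n$ there are finitely supported priors on $\mathcal M(\theta_1)$ and $\mathcal M(\theta_2)$ with the following properties. The value of $F(t)$ is constant under each prior, and the two values differ by at least $cn^{-\lambda}/\log n$. The total variation distance between the two mixture laws of the sample tends to zero. Under both priors $W$ is uniform and $Y$ is binary.*

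This theorem completes the proofs of the results in Section 4. If (2) fails, apply it with $\lambda<\min\{r(\theta_1),r(\theta_2)\}$, taking $\theta_1=\theta_2$ if the first condition fails. An estimator attaining $r$ would distinguish the mixtures consistently, which is impossible. For Theorem 4.3, part 2, apply it to $\theta$ and $\theta_0$ with $\lambda=r_0(\theta)+\kappa/2$. Under the mixture on $\mathcal M(\theta)\subset\mathcal M(\theta_0)$, an honest interval contains both values of $F(t)$ with probability at least $1-2\alpha-o(1)$.

The rest of this section proves Theorem 8.1. The main point is to make $F$ exactly linear near $t$ under whichever prior needs the larger Hölder exponent. The symbols $\delta$ and $q$ are chosen afresh.

### 8.1 A common construction

Let $W$ be uniform and $Y$ Bernoulli with $\bar Q(a,w)=\{1+(2a-1)b(w)\}/2$. Then $V=(2A-1)(2Y-1)$ satisfies
$$P(V=v\mid A,W)=\{1+vb(W)\}/2,\qquad v=\pm1.$$
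So it suffices to compare the laws of the pairs $(W_i,V_i)$. All our blips obey $|b|\le|t|+\tau<1$.

Choose powers of $2^{-d}$ with
$$\delta=2^{-Jd}\asymp n^{-\lambda/\beta},\qquad\nu\asymp\delta^{\beta-1}/\log n .$$
For $0\le i<J$, cut the shell $[0,2^{-i})^d\setminus[0,2^{-i-1})^d$ into dyadic cubes of side $2^{-i-2}$. On half of them let $U$ be affine in $w_1$, running from $2^{-(i+1)d}$ to $2^{-id}$. On the other half let it run between the negatives of these values. For $h:[0,1)^d\to[-1,1]$, define
$$b_h(w)=\begin{cases}t+\tau\delta\,h(2^Jw),&w\in[0,2^{-J})^d,\\ t+\tau U(w),&\text{otherwise.}\end{cases}$$

**The CDF.** Let $D_h$ be the CDF of $h(W)$ minus the uniform CDF on $[-1,1]$. The shells contribute density $1/2$ to $U$ on $\delta\le|U|\le1$. Hence
$$F(x)=\frac12+\frac{x-t}{2\tau}+\delta D_h\Big(\frac{x-t}{\tau\delta}\Big),\qquad|x-t|\le\tau .$$
In each case below, $D_h=0$ under one prior, so the Hölder condition holds with every exponent. Under the other prior, $D_h$ is a nonrandom $C^\infty$ function whose derivatives of each fixed order are $O(\nu)$, and $|D_h(0)|\asymp\nu$. The last term above then has $\beta$-Hölder norm $O(\nu\delta^{1-\beta})=o(1)$, so (H$_\beta$) holds. The separation in $F(t)$ is of order $\delta\nu\asymp n^{-\lambda}/\log n$.

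**The blip.** For $1\le j\le J$, the function $b_h$ is affine on each dyadic cube of side $2^{-j}$ outside $[0,2^{-j+1})^d$. Inside that corner, $|b_h-t|\le\tau2^{-(j-1)d}$. Thus $\operatorname{dist}(b_h,\mathcal S_K)\le LK^{-3/2}$ for $K\le1/\delta$, the case $K=1$ being trivial. At finer levels the shells are represented exactly. So (A$_s$) holds for large $n$ provided
$$\sup_{K\ge2^d}\ \delta^{3/2-s/d}K^{s/d}\operatorname{dist}(h,\mathcal S_K)\to0. \tag{9}$$

To check (9), suppose $f$ vanishes on all but a fraction $\sigma$ of the dyadic cubes of volume $1/N$. Suppose that on each cube, rescaled to unit size, its derivatives of orders $0,\dots,\ell+1$ are bounded by $a$. Then
$$\operatorname{dist}(f,\mathcal S_K)\le Ca\sqrt\sigma\,(N/K)^{s/d},\qquad 0<s\le3d/2. \tag{10}$$
This is trivial for $K\le N$ and follows from Taylor's theorem for $K>N$.

Let $N_s\ge2^d$ be a power of $2^d$ with
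$$N_s\asymp\delta^{1-d(\beta+2)/(2s)},\qquad\text{so that}\qquad\delta^{3/2-s/d}N_s^{s/d}\sqrt\nu\asymp(\log n)^{-1/2}. \tag{11}$$
This is possible because $d(\beta+2)\ge2s$.

Finally, fix $\zeta\in C_c^\infty(-1,1)$ with $|\zeta'|\le1/3$ and $\zeta(y)=c_0(1+y)$ on $[-1/2,1/2]$, for a small $c_0>0$. As $a\to0$,
$$(\mathrm{id}+a\zeta)^{-1}=\mathrm{id}-a\zeta+a^2\zeta\zeta'+O(a^3) \tag{12}$$
in every $C^j$ norm. Let $z(w)=4w_1-1$ for $w_1<1/2$ and $z(w)=4w_1-3$ otherwise. Then $z\in\mathcal S_{2^d}$. For an increasing diffeomorphism $\Phi$ of $[-1,1]$ we have $D_{\Phi(z)}=(\Phi^{-1}-\mathrm{id})/2$.

At least one of the next three cases applies.

### 8.2 The variance: $\lambda>\rho_0(\beta)$

Take $h_0=z$ and $h_1=z+\nu\zeta(z)$. By (10), both satisfy (9) with $s=3d/2$. We have $D_{h_0}=0$, and $D_{h_1}$ has the required form by (12). Assign $h_0$ to the class with the larger Hölder exponent. The Kullback–Leibler divergence between the samples is at most $Cn\delta^3\nu^2\le Cn\delta^{2\beta+1}\to0$.

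### 8.3 Undetectable variation: $\lambda>4s_-\beta/\{(4\beta+6)s_-+d(\beta+2)\}$

Let $N=N_{s_-}$. Let $\xi$ equal a sign $\pm1$ on each dyadic cube of volume $1/N$. Take the signs independent and fair on $\{w_1<1/2\}$, and extend by $\xi(w_1+1/2,w_2,\dots,w_d)=-\xi(w)$. For increasing diffeomorphisms $\Phi_\pm$ of $[-1,1]$, put
$$h_0=\tfrac12(\Phi_++\Phi_-)(z),\qquad h_\xi=h_0+\tfrac12\,\xi\,(\Phi_+-\Phi_-)(z).$$
Paired cubes carry the same values of $z$ and opposite signs. Therefore, for every $\xi$,
$$D_{h_\xi}=\tfrac14(\Phi_+^{-1}+\Phi_-^{-1}-2\,\mathrm{id}).$$
By (12) we have two options.

- If $\Phi_\pm=\mathrm{id}\pm\sqrt\nu\zeta$, then $D_{h_0}=0$ and $D_{h_\xi}=\frac12\nu\zeta\zeta'+O(\nu^{3/2})$.
- If $\Phi_\pm=(\mathrm{id}\pm\sqrt\nu\zeta)^{-1}$, then $D_{h_\xi}=0$ and $D_{h_0}=-\frac12\nu\zeta\zeta'+O(\nu^{3/2})$.

Here $\zeta(0)\zeta'(0)=c_0^2\ne0$. In the first option the fine variation creates a feature of the CDF. In the second it erases one exactly.

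By (10) and (11), $h_0$ satisfies (9) with $s=3d/2$, and $h_\xi$ satisfies it with $s=s_-$. Assign $h_\xi$ to the class with blip smoothness $s_-$ and $h_0$ to the other. Choose the option that gives $D_h=0$ in the class with the larger Hölder exponent.

Let $c_j$ be the integral of $(b_{h_\xi}-b_{h_0})^2/(1-b_{h_0}^2)$ over the $j$th pair of cubes, in the original coordinates. It does not depend on $\xi$, and $c_j\le C\delta^3\nu/N$. With $\xi'$ an independent copy of $\xi$, the $\chi^2$ divergence of the mixture from the sample law under $h_0$ satisfies
$$1+\chi^2=E\Big(1+\sum_j\xi_j\xi_j'c_j\Big)^n\le\prod_j\cosh(nc_j)\le\exp\big(Cn^2\delta^6\nu^2/N\big).$$
The last exponent is at most $Cn^2\delta^{2\beta+3+d(\beta+2)/(2s_-)}$, which tends to zero by the assumption on $\lambda$.

### 8.4 Matching moments: $2s_+\beta/\{4s_++d(\beta+2)\}<\lambda\le\rho_0(\beta)$

Write $s=s_+$ and $N=N_s$. Here $s<s^*(\beta)\le3d/2$. It follows that $\nu N\to\infty$. The lower bound on $\lambda$ gives $n\delta^3/N\le Cn^{-a_0}$ for some $a_0>0$. Since $N$ is polynomial in $n$, we can fix a power of two $q\ge2$ with $N(n\delta^3/N)^{q/2}\to0$.

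**The priors.** Tile the corner $[0,\nu^{1/d})^d$ by $\nu N$ cubes of volume $1/N$, and tile its complement by maximal dyadic cubes. On each tile $B$, let $z_B$ be affine in $w_1$, running from $-1$ to $1$. Outside the corner set $h=z_B$.

Group the corner tiles into blocks of $2q$. On the first $q$ tiles of a block set
$$h=z_B+\xi_j\zeta(z_B),\qquad\xi_j=\cos(\phi+2\pi j/q),\quad j=1,\dots,q.$$
The phases $\phi\in[0,2\pi)$ are independent across blocks. They are uniform on the even multiples of $\pi/q$ under prior 0, and on the odd multiples under prior 1.

Under prior $i$ the multiset $\{\xi_j\}$ is fixed. So the CDF $G_i$ of $h$ on these $q$ tiles is nonrandom. It is smooth on $[-1,1]$, agrees with $(1+y)/2$ near the endpoints, and has density at most $3/4$. Thus $1+y-G_0(y)$ is a smooth CDF on $[-1,1]$ with density at least $1/4$. On the other $q$ tiles, under both priors, let $h$ be the increasing function of $z_B$ with this CDF.

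Then $D_h=0$ under prior 0 and $D_h=\nu(G_1-G_0)/2$ under prior 1. Assign prior 0 to the class with the larger Hölder exponent.

**Separation.** Solving $y+\xi_jc_0(1+y)=0$ gives
$$G_i(0)=\frac1{2q}\sum_{j=1}^q\frac1{1+c_0\xi_j}.$$
The Poisson kernel expansion is $(1+c_0\cos\phi)^{-1}=c_1\sum_{l\in\mathbb Z}(-c_2)^{|l|}\cos(l\phi)$, with $c_1>0$ and $0<c_2<1$. Averaging over $j$ keeps the frequencies divisible by $q$. Hence $G_0(0)-G_1(0)=c_1\sum_{l\text{ odd}}c_2^{q|l|}>0$.

**Smoothness.** For $K>1/\nu$, the part of $h$ outside the corner lies in $\mathcal S_K$. So (10) with $\sigma=\nu$, together with (11), gives (9) in this range. For $K\le1/\nu$, the function $h$ is affine on all but one cube of volume $1/K$, so $\operatorname{dist}(h,\mathcal S_K)\le K^{-1/2}$. The resulting bound in (9) is monotone in $K$. Since $1/\nu\le N$, it is at most $\delta^{3/2-s/d}\max\{1,N^{s/d}\sqrt\nu\}\to0$.

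**Indistinguishability.** A monomial of degree less than $q$ in $\xi_1,\dots,\xi_q$ is a trigonometric polynomial in $\phi$ of degree less than $q$. It therefore has the same mean under both priors.

Condition on all covariates. The outcomes in different blocks are then independent under each mixture, and outcomes outside the blocks have the same law. Consider a block containing $n_B$ observations. Its likelihood ratio against the configuration with all $\xi_j=0$ has the form $\prod_{i\le n_B}(1+\xi_{j(i)}y_i)$. Under that configuration the $y_i$ are independent and centered, with $Ey_i^2\le C\delta^2$. We take $y_i=0$ on the nonrandom tiles.

The difference between the two mixture likelihood ratios is thus $\sum_{|I|\ge q}c_I\prod_{i\in I}y_i$, with $|c_I|\le2$. By orthogonality its second moment is at most
$$4\sum_{j\ge q}\binom{n_B}j(C\delta^2)^j.$$
The block has probability $2q\delta/N$, so $E\binom{n_B}j\le(2qn\delta/N)^j/j!$. Its expected total variation distance is therefore at most $C_q(n\delta^3/N)^{q/2}$. The sum over at most $N$ blocks tends to zero. This proves Theorem 8.1. QED

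## 9 Mean Squared Error, Bands and an Unknown Treatment Mechanism

**Mean squared error.** Apply the estimator of Section 7.2 to $\lceil\log^2n\rceil$ disjoint subsamples and take the median. By Hoeffding's inequality the failure probability becomes negligible, at a logarithmic cost in the error. The estimator lies in $[0,1]$, so Theorem 4.1 also characterizes the attainable exponents of root mean squared error.

**Bands.** The same device applies to confidence intervals, by taking medians of their endpoints. The constants in Sections 5–7 do not depend on $t$. Suppose (H$_\beta$) holds at every $t$ in a compact interval. A union bound over a grid of mesh $1/n$, and Lipschitz continuity of $F$, then make both upper bounds simultaneous over that interval.

**Unknown treatment mechanism.** Let $g_n$ and $\bar Q_n$ be fitted on separate data, with $g$ and $g_n$ bounded away from zero and $\bar Q_n$ bounded. Suppose that, with probability tending to one uniformly over the distributions considered,
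$$\|(g_n-g)(\bar Q_n-\bar Q)\|_{L^2(P)}\le n^{-1/2}.$$
Then the upper bounds in Theorems 4.1 and 4.3 hold with
$$Z=\bar Q_n(1,W)-\bar Q_n(0,W)+\frac{2A-1}{g_n(A\mid W)}\{Y-\bar Q_n(A,W)\}.$$

To see this, condition on $g_n$ and $\bar Q_n$. The regression function of $Z$ is $b+e$ with $\|e\|\le Cn^{-1/2}$. Sections 5 and 6 use the regression function only through its boundedness, the bound $E\omega(b)\le C/\delta$, and its distances to $\mathcal S_{K_1}$ and $\mathcal S_{K_2}$. By (6) and $n\delta^3\ge1$, we still have $E\omega(b+e)\le C/\delta$. The distances increase by at most $Cn^{-1/2}$, which adds $C/(n\delta^2)\le C\varepsilon$ to the first two bounds of Lemma 6.3. Finally, (5) and Cauchy–Schwarz give
$$|EH(b+e)-EH(b)|\le C\{(n\delta)^{-1/2}+(n\delta^2)^{-1}\}\le C\varepsilon .$$

## 10 Conclusion

In the model of Section 3, a single kernel of high order suffices, and condition (2) describes everything that a bandwidth selector or any other procedure can achieve. The second order remainder can be tested at a precision beyond that to which it can always be removed. That gap lets honest intervals shorten when the blip is smoother than assumed. Below the testing limit, fine variation in the blip can create or erase a feature of the CDF without being detected, and this causes the polynomial cost of adaptation.

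The results concern worst-case exponents. We have not determined logarithmic factors or limit distributions, and the thresholds in our test are asymptotic and have not been calibrated by simulation. The upper bounds cover Hölder and Sobolev blips, but the lower bounds are proved for the larger approximation classes, and the exponents for the smaller classes may differ.
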